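\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\renewcommand{\thecondition}{A\arabic{condition}}
\renewcommand{\theproposition}{A\arabic{proposition}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hC}{\widehat{\mathcal C}}

\title{Finite Confidence Intervals for Sample Complier Average Causal Effects with as Few as Five Compliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In completely randomized experiments with non-compliance, Zhong, Johansson and Zhang (2023) justify finite confidence intervals for the sample complier average causal effect (CACE) when the fraction of compliers is bounded away from zero. The confidence sets that dispense with this condition can be unbounded, which is commonly thought unavoidable. We construct an interval that is finite for every data set, equals their interval with probability tending to one under their conditions, and remains asymptotically valid when the number of compliers is bounded. No bound on the outcomes or on the CACE is needed. In a balanced experiment at the 95\% level, their compliance condition can be replaced by the requirement that no unit account for more than one fifth of the total absolute effect. One fourth is not enough for any bounded confidence set. The result holds with and without regression adjustment. When compliers are few, the interval has the optimal order of length for a broad class of outcome distributions, and for light tails we obtain the exact optimal constant.
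\end{abstract}

\section{Introduction}

In many randomized experiments only some units take the treatment they are assigned. Under monotonicity and an exclusion restriction, one can still learn the average effect among the compliers, known as the CACE (Angrist, Imbens and Rubin, 1996). If the participants were not sampled at random from a larger population, the natural target is the sample CACE, and the assignment is the only source of randomness.

Zhong, Johansson and Zhang (2023, Theorems 2 and 5) prove that the delta-method intervals around the Wald estimator and its regression-adjusted version are asymptotically conservative for this target under heterogeneous effects. These intervals are finite, but the theorems require the number of compliers to be proportional to the sample size $n$. Sharper variance bounds (Wang et al., 2020) and more flexible covariate adjustment (Kakehi, 2026) are available in the same regime.

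The requirement can be dropped by inverting a test of the Anderson and Rubin (1949) type (Imbens and Rosenbaum, 2005; Li and Ding, 2017; Kang, Peck and Keele, 2018). Aronow, Chang and Lopatto (2024) establish validity uniformly in the strength of the instrument, and Zhong, Johansson and Zhang (2024) use a first-stage test to choose between the two approaches. All of these sets can be unbounded. Because of the theorems of Gleser and Hwang (1987) and Dufour (1997), this is regarded as the price of robustness. See Kang et al.\ (2018, Section 3.2) for the finite population and Smucler, Robins and Rotnitzky (2025) for the super-population.

We show that a handful of compliers is enough to avoid this price. The reason is that compliers are units of the experiment, so a very large effect on them is likely to show up in the observed outcomes. We first find, for every $n$, the exact best coverage that a bounded confidence set can guarantee. We then extend both theorems of Zhong et al.\ (2023) from order $n$ compliers down to this constant threshold, with an interval that agrees with theirs when compliance is strong. Finally we determine how short a valid interval can be when there are $o(\sqrt n)$ compliers.

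Section 2 introduces the estimand and the effective number of compliers. Section 3 develops intervals from the observed outcomes that are valid in finite samples. Sections 4 and 5 combine them with the Wald estimator and the regression adjustment estimator. Section 6 studies length, Section 7 revisits a job training experiment, and Section 8 concludes. Conditions and proofs are in the Supplementary Material at the end.

\section{Sample Complier Average Causal Effect and Effective Number of Compliers}

Of $n$ units, a uniformly random subset of size $n_1$ is assigned to treatment ($Z_i=1$) and the other $n_0$ to control ($Z_i=0$), with $n_0,n_1\ge2$. Put $\pi=n_1/n$ and $r=\min(\pi,1-\pi)$. Under assignment $z$, unit $i$ receives treatment $W_i(z)\in\{0,1\}$ and has outcome $Y_i(z)$. These quantities are fixed, and we call their collection a population. We observe $Z_i$, $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$, collected in vectors $\bm Z$, $\bm W$ and $\bm Y$.

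We assume monotonicity, $W_i(1)\ge W_i(0)$. Units with $W_i(1)>W_i(0)$ are compliers, and there are $n_{co}\ge1$ of them. The others are always-takers or never-takers, together called noncompliers. The exclusion restriction states that $Y_i(1)=Y_i(0)$ for noncompliers. With $d_i=Y_i(1)-Y_i(0)$, the sample CACE is
\[
\tau=\frac1{n_{co}}\sum_{i=1}^n d_i .
\]

Define the \emph{effective number of compliers} as
\[
\neff=\frac{\sum_i|d_i|}{\max_i|d_i|},
\]
with $\neff=n_{co}$ if every $d_i$ is zero. Then $1\le\neff\le n_{co}$, and $\neff=n_{co}$ when the compliers share a common effect. The inequality $\neff\ge m$ means that no unit contributes more than a fraction $1/m$ of the total absolute effect. It restricts neither the size of $\tau$ nor the outcomes of noncompliers. For an integer $1\le m<n$, let $\mathcal P(m)$ be the set of populations with $\neff\ge m$ and at least one noncomplier.

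For any quantities $Q_i$, let $\htau_Q$ be the mean of $Q_i$ in the treatment arm minus its mean in the control arm, and let $\mathbb S_Q^2$ be the variance over all $n$ units with divisor $n-1$. We write $x_+=\max(x,0)$, $\|\cdot\|$ for the Euclidean norm, and $\nu_p$ for the $p$th standard normal quantile.

\section{Confidence Intervals Based on the Observed Outcomes}

\subsection{Existence of a Finite Confidence Interval}

Let $R=\max_iY_i-\min_iY_i$ be the observed range. The largest probability that $k$ given units receive a prescribed pattern of assignments is
\[
q_k=\max_{0\le j\le k}\frac{(n_1)_j\,(n_0)_{k-j}}{(n)_k},\qquad (x)_j=x(x-1)\cdots(x-j+1).
\]
Our first theorem shows that $1-q_m$ is exactly the best coverage that a bounded set can guarantee over $\mathcal P(m)$.

\begin{theorem}\label{th:exist}
Let $1\le m<n$.

(i) For $1\le k\le m$ and every population in $\mathcal P(m)$, the interval
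\[
I_k=\left[-\frac{2mR}{m-k+1},\ \frac{2mR}{m-k+1}\right]
\]
contains $\tau$ with probability at least $1-q_k$.

(ii) Fix $n-m$ noncompliers arbitrarily, and let the other $m$ units be compliers with a common effect. If a confidence set is bounded for every data set, the infimum of its coverage over these populations is at most $1-q_m$.
\end{theorem}

Every design has $q_4\ge1/16>0.05$. A balanced design with $n=2h\ge6$ has
\[
q_5=\frac{h(h-1)}{8(2h-1)(2h-3)}\le0.05,
\]
because this inequality reduces to $(3h-2)(h-3)\ge0$. So in a balanced experiment, an always finite 95\% interval over $\mathcal P(m)$ exists if and only if $m\ge5$. Note that $q_5\to1/32$.

Part (ii) hides large values where they are not observed, in the spirit of Bahadur and Savage (1956). Part (i) rests on a bound for the $k$th largest absolute effect. Randomization inference for quantiles of individual effects was developed, with rank tests, by Caughey et al.\ (2023). There is no conflict with Dufour (1997). His argument needs parameter values that escape to infinity while the law of the data barely changes, whereas in $\mathcal P(m)$ a large $|\tau|$ forces a large $R$ with probability at least $1-q_m$.

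\subsection{Construction of a Shorter Confidence Interval}

The interval $I_k$ allows the compliers to have the most extreme outcomes in the sample. But compliers always have $W_i=Z_i$, so $\ell$ of them can go unnoticed only in a group of about $\ell^2$ units or more. This suggests replacing the extremes by order statistics of rank $\ell^2$.

Take $\ell=m$. If the design rules out always-takers, take instead $\ell=\max(m,\sum_iW_i)$. In both cases $\ell\le n_{co}$ on $\mathcal P(m)$. For $w=0,1$, let $N_w$ be the number of units with $W_i=w$, and let $j_w=\min(\ell^2,\lceil N_w/2\rceil)$. Let $u$ be the $j_1$th largest outcome among units with $W_i=1$, and let $v$ be the $j_0$th smallest outcome among units with $W_i=0$. For an empty group use $Y_1$. Define
\[
H_i=W_i(Y_i-u)_+-(1-W_i)(v-Y_i)_+ .
\]
Choose $1\le k\le m$ and $\delta\in(0,1)$, and put
\[
\lambda=\frac{2}{\pi(1-\pi)\sqrt\delta},\qquad s=\left\lceil\frac2r\log\frac{64}{r\delta}\right\rceil ,
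\]
\begin{equation}\label{eq:U}
U=u-v+\frac{2\,(n\htau_H+\lambda\|\bm H\|)_++6sR}{\ell-k+1}.
\end{equation}
Let $L$ be minus the value of $U$ computed from the outcomes $-Y_i$. Finally, set
\begin{equation}\label{eq:J}
\Delta=\frac{2(k-1)\,(|u-v|+U-L)}{m-k+1},\qquad J=[L-\Delta,\ U+\Delta]\cap I_k .
\end{equation}
Since $j_w\le\lceil N_w/2\rceil$, we have $L\le u-v\le U$. Thus $J$ is a finite closed interval that contains $u-v$. It is valid without any moment condition.

\begin{theorem}\label{th:J}
For every population in $\mathcal P(m)$, without always-takers if the second choice of $\ell$ is used,
\[
\Pr(\tau\in J)\ge1-q_k-\delta .
\]
\end{theorem}

The construction draws on three known ideas. Effects of assignment on functions of $(W_i,Y_i)$ reveal the outcome distributions of compliers (Imbens and Rubin, 1997). The mean of a latent subgroup is bounded by tail means (Horowitz and Manski, 1995). Tail means are controlled by the function $(y-u)_+$ (Rockafellar and Uryasev, 2000). Trimming alone would reach rank $\ell$, and it is the use of the assignment that reaches rank $\ell^2$.

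\section{The Wald Estimator}

\subsection{The Approaches in Zhong et al.\ (2023, 2024)}

Let $\hV_Q=S^2_{Q(1)}/n_1+S^2_{Q(0)}/n_0$, where $S^2_{Q(z)}$ is the sample variance of $Q_i$ in arm $z$. The Wald estimator is $\htau=\htau_Y/\htau_W$. The delta-method interval and the Anderson--Rubin set are
\begin{align}
\mathrm{Wald}(\alpha)&=\htau\pm\nu_{1-\alpha/2}\,\hV_{Y-\htau W}^{1/2}\big/|\htau_W|,\label{eq:wald}\\
\mathrm{AR}(\alpha)&=\big\{\beta:\ |\htau_Y-\beta\htau_W|\le\nu_{1-\alpha/2}\,\hV_{Y-\beta W}^{1/2}\big\}.\label{eq:ar}
\end{align}
Zhong et al.\ (2023) prove that \eqref{eq:wald} is asymptotically conservative under their Condition S1. Its main parts are $\liminf n_{co}/n>0$ and a Lindeberg condition on $B_i(z)=Y_i(z)-\tau W_i(z)$.

The first part cannot simply be deleted. Split the noncompliers evenly between the two types and give them outcome zero. Let $o(\sqrt n)$ compliers have $Y_i(0)=0$ and $Y_i(1)=1$, so that $\tau=1$. In a balanced design $\htau_Y$ and $\hV_Y^{1/2}$ are $o_p(n^{-1/2})$, while $\sqrt n\,\htau_W$ has a nondegenerate normal limit. Both endpoints of \eqref{eq:wald} then tend to zero in probability, and so its coverage tends to zero.

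Zhong et al.\ (2024) therefore switch to \eqref{eq:ar} when the first stage is weak. That set is unbounded whenever $|\htau_W|<\nu_{1-\alpha/2}\hV_W^{1/2}$. In the example this has limiting probability $1-\alpha$.

\subsection{A Finite Confidence Interval under Weak Compliance}

Choose $m$, $k$ and $\delta$, possibly depending on $n$, so that $\gamma=q_k+\delta$ satisfies $\limsup\gamma<\alpha$. For balanced designs and $\alpha=0.05$, one may take $m=k=5$ and $\delta=0.005$. Choose also $c_n\to\infty$ with $c_n=o(\sqrt n)$, for instance $c_n=\sqrt{\log n}$. Define
\begin{equation}\label{eq:C}
\hC=\begin{cases}
\mathrm{Wald}(\alpha), & \sqrt n\,\htau_W>3c_n,\\
\mathrm{Wald}(\alpha-\gamma), & c_n<\sqrt n\,\htau_W\le3c_n,\\
\text{convex hull of }\mathrm{AR}(\alpha-\gamma)\cap J, & \sqrt n\,\htau_W\le c_n .
\end{cases}
\end{equation}
If the intersection is empty, report the point $u-v$. The first-stage switch follows Zhong et al.\ (2024). The middle case is a buffer, which ensures that the error $\gamma$ spent on $J$ costs nothing when compliance is strong.

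The next theorem is our main result. Its Condition A1 asks only that $r$ stay away from zero and that $B_i(z)$ satisfy a Lindeberg condition. It is implied by Condition S1 of Zhong et al.\ (2023) and does not restrict compliance.

\begin{theorem}\label{th:main}
For every data set, $\hC$ is a nonempty finite closed interval. Under Condition A1 without covariates, the following hold.

(i) If for every large $n$ either $\neff\ge m$ or $n_{co}\ge2c_n\sqrt n$, then
\[
\liminf_{n\to\infty}\Pr(\tau\in\hC)\ge1-\alpha .
\]

(ii) If $n_{co}\ge4c_n\sqrt n$ for every large $n$, and in particular if $\liminf n_{co}/n>0$, then $\Pr\{\hC=\mathrm{Wald}(\alpha)\}\to1$.
\end{theorem}

Part (i) holds along arbitrary sequences of populations, so it is uniform in the number of compliers and in the size of $\tau$.

At the 95\% level, no always bounded set satisfies (i) with $m=4$. To see this, take the noncompliers of Section 4.1 in Theorem~\ref{th:exist}(ii). The populations used in its proof then have $B_i(z)\in\{0,-\tau\}$, each value for about half of the units. They satisfy Condition A1 however large $\tau$ is, and the infimum of the coverage over them is at most $15/16$.

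\section{The Regression Adjustment Estimator}

Suppose each unit has a fixed vector $\bm x_i$ of $K$ covariates, centered so that $\sum_i\bm x_i=\bm0$. Following Lin (2013) and Zhong et al.\ (2023), let $\htau_Q^{Reg}$ be the coefficient on $Z_i$ in the least squares regression of $Q_i$ on $1$, $Z_i$, $\bm x_i$ and $Z_i\bm x_i$. Let $\hV_Q^{Reg}$ be its Eicker--Huber--White (EHW), HC2 or HC3 variance estimator.

Define $\hC^{Reg}$ by substituting $\htau_Q^{Reg}$ and $\hV_Q^{Reg}$ for $\htau_Q$ and $\hV_Q$ in $\htau$ and in \eqref{eq:wald}--\eqref{eq:C}, leaving $J$ unchanged. If the regression or its variance estimator is undefined, report $J$.

\begin{theorem}\label{th:reg}
Under Condition A1 with covariates, all conclusions of Theorem~\ref{th:main} hold for $\hC^{Reg}$, for each of the three variance estimators. The interval in part (ii) is then the corresponding interval in Theorem 5 of Zhong et al.\ (2023).
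\end{theorem}

\section{Efficiency under Weak Compliance}

To compare lengths we generate the population at random, as in a simulation study. Coverage is still required for fixed populations. Condition A2 describes the model, which has no covariates. Always-takers and never-takers have outcome distributions $F_1$ and $F_0$, and a unit is a complier with probability $p_n=o(n^{-1/2})$.

For $0<t<1/2$ let $\Lambda_w(t)=F_w^{-1}(1-t)-F_w^{-1}(t)$, and write $m=m_n$. We distinguish two cases:
\[
\begin{array}{lll}
\text{two-sided non-compliance:}& t_n=m_n^2/n,&\Lambda=\Lambda_0+\Lambda_1;\\
\text{one-sided (no always-takers):}& t_n=(np_n)^2/n,&\Lambda=\Lambda_0 .
\end{array}
\]
We assume that as $t\to0$,
\begin{equation}\label{eq:rv}
\Lambda(t)\to\infty,\qquad \Lambda(xt)/\Lambda(t)\to x^{-\xi}\quad\text{for all }x>0,
\end{equation}
where $0\le\xi<1/2$. Normal, exponential and lognormal outcomes have $\xi=0$. Student and Pareto outcomes with tail index $\theta>2$ have $\xi=1/\theta$. The following theorem identifies $\Lambda_n=\Lambda(t_n)$ as the optimal length. We write $|\mathcal C|$ for the length of an interval $\mathcal C$.

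\begin{theorem}\label{th:len}
Assume Condition A2, let $\alpha<1/2$, and hold $k$ and $\delta$ fixed.

(i) $|\hC|=O_p(\Lambda_n)$. If $\xi=0$ and $m_n\to\infty$, then $|\hC|\le\{1+o_p(1)\}\Lambda_n$.

(ii) Let $\mathcal C$ be any interval with asymptotic coverage at least $1-\alpha$ along every sequence of populations that satisfies Condition A1 and $\neff\ge m_n$, and that has no always-takers in the one-sided case. For every $\epsilon>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\Pr(|\mathcal C|\ge c\Lambda_n)\ge1-2\alpha-\epsilon .
\]
If $\xi=0$, this holds for every $c<1$.
\end{theorem}

For $\alpha<1/4$, the median length of $\hC$ is thus of the smallest possible order. If $\xi=0$ and $m_n\to\infty$, it equals $\{1+o(1)\}\Lambda_n$, and no valid interval has a smaller constant.

Consider normal outcomes with standard deviations $\sigma_0$ and $\sigma_1$, and let $m_n\to\infty$. In the two-sided case, the Anderson--Rubin set has infinite median length for large $n$, while
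\[
\Lambda_n\sim2(\sigma_0+\sigma_1)\sqrt{2\log(n/m_n^2)} .
\]
In the one-sided case, $\hV_{Y-\beta W}\ge S^2_{Y(0)}/n_0$ for every $\beta$, so both \eqref{eq:wald} and \eqref{eq:ar} have length at least of order $t_n^{-1/2}$. With $np_n=n^{1/4}$, for example, this is $n^{1/4}$, while $\Lambda_n\sim2\sigma_0\sqrt{\log n}$. Here $\hC$ adapts to the unknown number of compliers, and $m_n$ may grow arbitrarily slowly.

\section{Application to a Job Training Experiment}

The JOBS II data analyzed by Zhong et al.\ (2023) have $n_1=600$ and $n_0=299$. For this design $q_7\approx0.058$ and $q_8\approx0.039$, so the threshold for an always finite 95\% interval is eight effective compliers. Their estimated first stage is about $0.62$ with or without covariates. With $c_n=\sqrt{\log n}$ we have $\sqrt n\,\htau_W>18$ and $3c_n<8$, so the first case of \eqref{eq:C} applies. The procedure returns exactly the intervals they report: $[-0.050,0.268]$ without covariates and $[-0.039,0.274]$ with regression adjustment and the EHW estimator.

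\section{Discussion}

For the sample CACE, an interval can be both finite and robust to weak compliance. A constant effective number of compliers suffices, and Theorem~\ref{th:exist} gives the exact constant for each design.

The inequality $\neff\ge m$ involves unobserved effects and remains an assumption. Theorem~\ref{th:exist}(ii) shows that it cannot be dropped. Finite also does not mean short. With few compliers the interval is at least as wide as the bulk of the outcomes, and Theorem~\ref{th:len}(ii) shows that this is unavoidable. The constants in \eqref{eq:U} have not been optimized, and we have not studied small-sample performance by simulation.

\section*{Supplementary Material: Conditions for Theorems and Propositions}

Let $e_i(z)$ be the residual from the least squares projection of $B_i(z)=Y_i(z)-\tau W_i(z)$ on $(1,\bm x_i)$ over all $n$ units. Without covariates it is $B_i(z)$ minus its mean $\overline B(z)$. By the definition of $\tau$, $\overline B(1)=\overline B(0)$. Put $B_i=B_i(Z_i)$ and
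\[
\sigma_n^2=\mathbb S^2_{e(1)}/n_1+\mathbb S^2_{e(0)}/n_0 .
\]

\begin{condition}
As $n\to\infty$: (1) $r$ is bounded away from zero; (2) $\sigma_n>0$ and $\max_{i,z}|e_i(z)|/(n\sigma_n)\to0$; (3) if covariates are used, $K$ is fixed, their covariance matrix $\mathbb S_{\bm{xx}}$ is nonsingular, and $\max_i\bm x_i^\top\mathbb S_{\bm{xx}}^{-1}\bm x_i/n\to0$.
\end{condition}

\noindent\textbf{Remark.} Condition S1 of Zhong et al.\ (2023) requires $\pi$ to converge in $(0,1)$ and
\[
\max_i\{B_i(z)-\overline B(z)\}^2\big/\{\min(n_0,n_1)^2\,\mathrm{Var}(\htau_B)\}\to0 .
\]
Since $\mathrm{Var}(\htau_B)\le\sigma_n^2$ without covariates, it implies Condition A1. Their Condition S2 requires convergent second moments, a nonsingular limit of $\mathbb S_{\bm{xx}}$, and maxima of $|B_i(z)-\overline B(z)|$ and $\|\bm x_i\|$ that are $o(\sqrt n)$. It implies parts (1) and (3), and also part (2) unless both residual variances tend to zero. The agreement of our intervals with theirs uses only parts (1) and (3).

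\begin{condition}
The ratio $r$ is bounded away from zero. The units are independent and identically distributed, independently of $\bm Z$. A unit is a complier with probability $p_n$, where $np_n^2\to0$. A noncomplier is an always-taker with outcome law $F_1$ with probability $a$, and otherwise a never-taker with outcome law $F_0$. For a complier, $Y_i(z)$ has density at most $b$ with respect to $F_z$. Here $a$, $b$, $F_0$ and $F_1$ are fixed, both laws have finite variance, and \eqref{eq:rv} holds. In addition, one of the following applies.

Two-sided case: $0<a<1$ and $m_n=o(\sqrt n)$.

One-sided case: $a=0$, the second choice of $\ell$ is used, compliers have $Y_i(1)\sim F_1$, $np_n\to\infty$ and $m_n^2\le np_n$.
\end{condition}

\section*{S.1 Propositions and Their Proof}

We write $\sum_{co}$ and $\sum_{nc}$ for sums over compliers and noncompliers.

\begin{proposition}\label{pr:noise}
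Let $\bm H\in\mathbb R^n$ be any function of $(\bm W,\bm Y)$. For $x>0$,
\[
\Pr\Big\{\Big|\sum_{nc}(Z_i-\pi)H_i\Big|>x\|\bm H\|\Big\}\le x^{-2}.
\]
\end{proposition}

\subsection*{S.1.1 Proof of Proposition A1}

Suppose there are $N\ge1$ noncompliers, of which a fraction $\pi'$ is assigned to treatment. Condition on the assignments of the compliers. This fixes $\pi'$. It also fixes $(\bm W,\bm Y)$, and hence $\bm H$, because $(W_i,Y_i)$ does not depend on $Z_i$ for a noncomplier.

The treated noncompliers are then a simple random sample. The sum has conditional mean $(\pi'-\pi)\sum_{nc}H_i$, whose square is at most $N(\pi'-\pi)^2\|\bm H\|^2$. Its conditional variance is zero if $N=1$, and otherwise at most $\pi'(1-\pi')\|\bm H\|^2N/(N-1)\le\|\bm H\|^2/2$. By Markov's inequality the conditional probability is at most $\{N(\pi'-\pi)^2+1/2\}/x^2$. The result follows from $E\{N(\pi'-\pi)^2\}\le\pi(1-\pi)\le1/4$.

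\begin{proposition}\label{pr:tail}
Attach fixed numbers $y_1\ge\dots\ge y_N$ to distinct units $i_1,\dots,i_N$, and fix $z\in\{0,1\}$. With probability at least $1-8e^{-rs/2}/r$, simultaneously for all real $y$,
\[
\sum_{j>s}(y_j-y)_+\le\frac{2n}{n_z}\sum_{j:\,Z_{i_j}=z}(y_j-y)_+ .
\]
\end{proposition}

\subsection*{S.1.2 Proof of Proposition A2}

Put $\pi_z=n_z/n\ge r$, and let $M_j$ count the units among $i_1,\dots,i_j$ that are assigned to $z$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence $Ee^{-M_j}\le\{1-\pi_z(1-e^{-1})\}^j\le e^{-5\pi_zj/8}$, and
\[
\sum_{j=1}^N\Pr\{M_j<\pi_z(j-s)/2\}\le\sum_{j\ge1}e^{-\pi_zs/2-\pi_zj/8}\le8e^{-rs/2}/r .
\]
Outside these events, $(j-s)_+\le2M_j/\pi_z$ for every $j$. Apply this with $j$ equal to the number of values exceeding $t$, and integrate over $t>y$.

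\medskip
In the next proposition $\htau_Q$ and $\hV_Q$ denote either the unadjusted or the regression-adjusted quantities. The argument is the standard one of Lin (2013) and Li and Ding (2017). We include it because it must hold whatever the scale of $B_i(z)$.

\begin{proposition}\label{pr:clt}
Under parts (1) and (3) of Condition A1, the estimators are defined with probability tending to one, $\htau_W=n_{co}/n+O_p(n^{-1/2})$, and $\hV_W=O_p(n^{-1})$. If part (2) also holds, every subsequence has a further subsequence along which $T=\htau_B/\hV_B^{1/2}$ converges in law to $N(0,\rho^2)$ for some $\rho\in[0,1]$.
\end{proposition}

\subsection*{S.1.3 Proof of Proposition A3}

A linear change of covariates lets us assume $\mathbb S_{\bm{xx}}=\bm I$, so that $\max_i\|\bm x_i\|=o(\sqrt n)$. We use repeatedly that the mean of fixed vectors $\bm f_i$ in arm $z$ estimates their overall mean with mean squared error at most $\sum_i\|\bm f_i\|^2/(nn_z)$.

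Let $\overline{\bm x}_z$ be the covariate mean in arm $z$, and let $\bm G_z=\sum_{Z_i=z}(\bm x_i-\overline{\bm x}_z)(\bm x_i-\overline{\bm x}_z)^\top$. The bound gives $\overline{\bm x}_z=O_p(n^{-1/2})$ and $\bm G_z/n_z=\bm I+o_p(1)$. The estimator $\htau_Q$ is the difference of the two within-arm intercepts. For a unit in arm $z$, its weight in the intercept and its leverage are
\[
w_i=\frac1{n_z}-\overline{\bm x}_z^\top\bm G_z^{-1}(\bm x_i-\overline{\bm x}_z),\qquad
h_i=\frac1{n_z}+(\bm x_i-\overline{\bm x}_z)^\top\bm G_z^{-1}(\bm x_i-\overline{\bm x}_z).
\]
Uniformly in $i$, $n_zw_i=1+o_p(1)$ and $h_i=o_p(1)$. With regression residuals $\widehat\varepsilon_{Q,i}$,
\begin{equation}\label{eq:V}
\hV_Q=\sum_i\frac{w_i^2\,\widehat\varepsilon_{Q,i}^2}{(1-h_i)^g}=\{1+o_p(1)\}\sum_{z=0,1}\frac1{n_z^2}\sum_{Z_i=z}\widehat\varepsilon_{Q,i}^2 ,
\end{equation}
where $g=0,1,2$ for EHW, HC2 and HC3. The unadjusted estimator is the case $K=0$, $g=1$.

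Because $W_i$ is binary, its residual and explained sums of squares in arm $z$ are at most $n_z$. So $\hV_W=O_p(n^{-1})$ and the slopes for $W_i$ are $O_p(1)$. Together with $\overline{\bm x}_z=O_p(n^{-1/2})$, this proves the claim about $\htau_W$.

Now use $\mathbb S^2_{e(z)}\le n\sigma_n^2$ and $\max_i|e_i(z)|=o(n\sigma_n)$. In arm $z$, the means of $e_i(z)$, $\bm x_ie_i(z)$ and $e_i(z)^2$ are respectively
\[
O_p(\sigma_n),\qquad o_p(\sqrt n\,\sigma_n),\qquad \mathbb S^2_{e(z)}+o_p(n\sigma_n^2).
\]
The within-arm slope of $e_i(z)$ on $\bm x_i$ is therefore $o_p(\sqrt n\,\sigma_n)$, and the mean squared residual is $\mathbb S^2_{e(z)}+o_p(n\sigma_n^2)$. These residuals are also those of $B_i$, so \eqref{eq:V} gives $\hV_B/\sigma_n^2\to1$ in probability. Since $\overline B(1)=\overline B(0)$,
\[
\htau_B=\sum_iZ_if_i+o_p(\sigma_n),\qquad f_i=e_i(1)/n_1+e_i(0)/n_0 .
\]
Here $\sum_if_i=0$ and $\max_i|f_i|=o(\sigma_n)$. The variance of $\sum_iZ_if_i$ is $v_n^2=\sigma_n^2-\mathbb S^2_{e(1)-e(0)}/n\le\sigma_n^2$.

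Pass to a subsequence with $v_n/\sigma_n\to\rho$. If $\rho=0$, Chebyshev's inequality gives $T\to0$ in probability. If $\rho>0$, then $\max_i|f_i|/v_n\to0$, which implies $\sum_iZ_if_i/v_n\to N(0,1)$ in law by the finite population central limit theorem (Li and Ding, 2017, Theorem 1). This completes the proof.

\medskip
For Theorem~\ref{th:len} we need a reference law $P^0$ for the data $(\bm Z,\bm W,\bm Y)$. In the two-sided case it comes from the model of Condition A2 with no compliers. In the one-sided case it comes from the model with complier probability $p_n$ and $Y_i(z)\sim F_z$ for compliers. Put $a_*=\min(a,1-a)$ in the first case and $a_*=1$ in the second.

\begin{proposition}\label{pr:chi}
Let $P$ be the law of the data when noncompliers are generated as in Condition A2, the complier probability is $p$, and a complier's $Y_i(z)$ has density at most $b'$ with respect to $F_z$. In the one-sided case assume also that $p=p_n$ and $Y_i(1)\sim F_1$ for compliers. Then the chi-squared divergence of $P$ from $P^0$ satisfies
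\[
\chi^2\le\exp(np^2b'/a_*)-1 ,
\]
and $|P(E)-P^0(E)|\le\sqrt{\chi^2}$ for every event $E$.
\end{proposition}

\subsection*{S.1.4 Proof of Proposition A4}

Given $\bm Z$, the pairs $(W_i,Y_i)$ are independent. Under $P$, a unit in arm $z$ has law $(1-p)\Gamma+p\Gamma_z$, where $\Gamma$ is the law for a noncomplier and $\Gamma_z$ the law for a complier. For $z=1$ in the one-sided case, this is also its law under $P^0$. In the other cases its law under $P^0$ is $\Gamma$ and $d\Gamma_z/d\Gamma\le b'/a_*$, so the divergence for that unit is at most $p^2b'/a_*$. The first claim follows because $1+\chi^2$ is multiplicative over independent coordinates. The second follows from the Cauchy--Schwarz inequality.

\section*{S.2 Proof of Theorems}

\subsection*{S.2.1 Proof of Theorem 1}

(i) Let $D$ be the $k$th largest $|d_i|$ among the compliers. Let $y^*$ be the outcome of some noncomplier, which is always observed. Each of the $k$ compliers with the largest $|d_i|$ has an arm $z_i$ with $|Y_i(z_i)-y^*|\ge D/2$. Thus $R\ge D/2$ unless $Z_i=1-z_i$ for all $k$ of them, and so
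\begin{equation}\label{eq:D}
\Pr(D>2R)\le q_k .
\end{equation}
Put $S=\sum_i|d_i|$. Every $|d_i|$ is at most $S/m$, so $S\le(k-1)S/m+n_{co}D$. Hence $|\tau|\le S/n_{co}\le mD/(m-k+1)$, and (i) follows from \eqref{eq:D}.

(ii) Label the compliers $1,\dots,m$, and let $E=\{Z_1=z_1,\dots,Z_m=z_m\}$ be a pattern of probability $q_m$. For $M>0$, define their outcomes by $Y_i(z_i)=0$ and $Y_i(1)-Y_i(0)=M$. Then $\tau=M$. On $E$ the data do not depend on $M$ and take finitely many values. The union of the corresponding confidence sets is bounded, so for large $M$ none of them contains $M$. The coverage is then at most $1-q_m$.

\subsection*{S.2.2 Proof of Theorem 2}

Consider the following events:
\begin{itemize}
\item $D\le2R$;
\item the bound of Proposition~\ref{pr:noise} holds with $x=2/\sqrt\delta$, for the two vectors $\bm H$ computed from $\bm Y$ and from $-\bm Y$;
\item the bound of Proposition~\ref{pr:tail} holds for the compliers' values $Y_i(z)$ and for their values $-Y_i(z)$, in arm $z$, for $z=0,1$.
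\end{itemize}
They all hold with probability at least $1-q_k-\delta/2-32e^{-rs/2}/r\ge1-q_k-\delta$. We show that they imply $\tau\in J$. By S.2.1, the first event gives $\tau\in I_k$.

Let $\mathcal T$ consist of the $k-1$ compliers with the largest $|d_i|$, and let $\mathcal R$ consist of the other compliers. Then $|\mathcal R|\ge\ell-k+1$, and $|d_i|\le2R$ on $\mathcal R$. Let $\tau'$ and $\theta'$ be the means of $d_i$ and $|d_i|$ over $\mathcal R$.

\textbf{Part 1: bounds for $\mathcal R$.} Put $x^+=u-v$ and $\omega_i=(Z_i-\pi)/\{\pi(1-\pi)\}$, so that $n\htau_H=\sum_i\omega_iH_i$. Call a complier exceptional if it is among the $s$ with the largest $Y_i(1)$ or the $s$ with the smallest $Y_i(0)$. Since $|x^+|\le R$, each of the at most $2s$ exceptional members of $\mathcal R$ has $(d_i-x^+)_+\le3R$. For the other members we use
\[
(d_i-x^+)_+\le(Y_i(1)-u)_++(v-Y_i(0))_+ .
\]
Proposition~\ref{pr:tail} holds for all thresholds, so it applies to the random $u$ and $v$. It gives
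\begin{align*}
\sum_{i\in\mathcal R}(d_i-x^+)_+
&\le6sR+\frac2\pi\sum_{co}Z_i(Y_i-u)_++\frac2{1-\pi}\sum_{co}(1-Z_i)(v-Y_i)_+\\
&=6sR+2\Big(n\htau_H-\sum_{nc}\omega_iH_i\Big)\\
&\le6sR+2(n\htau_H+\lambda\|\bm H\|).
\end{align*}
The equality uses $W_i=Z_i$ for compliers. The last step uses Proposition~\ref{pr:noise}, which applies because $\ell$, $u$ and $v$ depend only on $(\bm W,\bm Y)$.

By \eqref{eq:U}, the mean of $(d_i-x^+)_+$ over $\mathcal R$ is at most $U-x^+$. Let $x^-$ be minus the value of $u-v$ computed from $-\bm Y$. Then $x^-\le x^+$, and the same argument shows that the mean of $(x^--d_i)_+$ over $\mathcal R$ is at most $x^--L$. Hence $L\le\tau'\le U$. Averaging
\[
|d_i|\le|x^+|+(d_i-x^+)_++(x^+-x^-)+(x^--d_i)_+
\]
over $\mathcal R$ also gives $\theta'\le|u-v|+U-L$.

\textbf{Part 2: adding $\mathcal T$ back.} Put $S_{\mathcal T}=\sum_{i\in\mathcal T}|d_i|$. Since $\neff\ge m$, we have $mS_{\mathcal T}\le(k-1)(S_{\mathcal T}+|\mathcal R|\theta')$. So $S_{\mathcal T}\le(k-1)n_{co}\theta'/(m-k+1)$, and
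\[
|\tau-\tau'|=\frac{\big|\sum_{i\in\mathcal T}d_i-(k-1)\tau'\big|}{n_{co}}\le\frac{2(k-1)\theta'}{m-k+1}\le\Delta .
\]
Therefore $\tau\in[L-\Delta,U+\Delta]$.

\subsection*{S.2.3 Proof of Theorems 3 and 4}

We treat both theorems together, in the notation of Proposition~\ref{pr:clt}. In the first two cases of \eqref{eq:C}, $\htau_W>0$ and the interval is finite. In the third it is a point or the convex hull of a nonempty compact set. By Proposition~\ref{pr:clt},
\begin{equation}\label{eq:fs}
\sqrt n\,\htau_W=n_{co}/\sqrt n+O_p(1).
\end{equation}
Since $c_n\to\infty$, this proves (ii).

For (i), we first relate both kinds of non-coverage to $T$. At any level $\alpha'$, $\tau\notin\mathrm{AR}(\alpha')$ means $|T|>\nu_{1-\alpha'/2}$. On the event $\sqrt n\,\htau_W>c_n$ we have $\htau-\tau=\htau_B/\htau_W$, so $\tau\notin\mathrm{Wald}(\alpha')$ means $|\htau_B|>\nu_{1-\alpha'/2}\hV^{1/2}_{Y-\htau W}$. By the first expression in \eqref{eq:V}, $Q\mapsto\hV_Q^{1/2}$ is a seminorm. Hence on the same event
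\[
\hV^{1/2}_{Y-\htau W}\ge\hV_B^{1/2}-\frac{|\htau_B|}{\htau_W}\hV_W^{1/2}\ge\hV_B^{1/2}(1-\epsilon_n),
\qquad \epsilon_n=\frac{|T|\,(n\hV_W)^{1/2}}{c_n}=o_p(1).
\]
So either kind of non-coverage implies $|T|>\nu_{1-\alpha'/2}(1-\epsilon_n)$.

It suffices to bound the non-coverage probability along subsequences on which $T\to N(0,\rho^2)$ in law with $\rho\le1$, $\gamma\to\gamma_\infty<\alpha$, and one of the following cases holds throughout.

Suppose $n_{co}\ge2c_n\sqrt n$. By \eqref{eq:fs}, the third case of \eqref{eq:C} has probability tending to zero. In the other two, non-coverage implies $|T|>\nu_{1-\alpha/2}(1-\epsilon_n)$, which has limiting probability at most $\alpha$.

Suppose $n_{co}<2c_n\sqrt n$. For large $n$ we then have $n_{co}<n$ and $\neff\ge m$, so Theorem~\ref{th:J} applies. By \eqref{eq:fs}, the first case of \eqref{eq:C} has probability tending to zero. In the other two, non-coverage implies $|T|>\nu_{1-(\alpha-\gamma)/2}(1-\epsilon_n)$ or $\tau\notin J$. The limit superior of its probability is at most $(\alpha-\gamma_\infty)+\gamma_\infty=\alpha$.

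\subsection*{S.2.4 Proof of Theorem 5}

By Proposition~\ref{pr:chi} and $np_n^2\to0$, the total variation distance between the law of the data and $P^0$ tends to zero. It is enough to prove both parts under $P^0$.

Fix $\xi'\in(\xi,1/2)$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) states that for all small $t$,
\begin{equation}\label{eq:potter}
\Lambda(xt)\le2x^{-\xi'}\Lambda(t),\qquad0<x\le1 .
\end{equation}
Note also that $1/n\le t_n\to0$ for large $n$, and that $\Lambda$ is nonincreasing.

\textbf{Proof of (i).} Under $P^0$, $\htau_W=O_p(n^{-1/2})$, so $\hC\subset J$ with probability tending to one. Given $(\bm Z,\bm W)$ we may write $Y_i=F_{W_i}^{-1}(\zeta_i)$, with $\zeta_i$ independent and uniform on $(0,1)$.

Call the group $\{i:W_i=w\}$ large unless $w=1$ in the one-sided case. With probability tending to one, $\ell^2/(nt_n)$ lies between two positive constants, and each large group has size of order $n$ and $j_w=\ell^2$.

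The small group, when there is one, has size $\ell$ with probability tending to one. Its thresholds are sample medians and are $O_p(1)$. Its sums of $|H_i|$ and $|Y_i|$ are $O_p(\ell)$. Since $\ell-k+1\ge\ell/k$, it contributes $O_p(1)=o_p(\Lambda_n)$ to each term of \eqref{eq:U}. We now bound the contributions of the large groups.

\emph{Thresholds.} For the $j$th smallest of $N$ uniforms, Markov's inequality gives $\Pr(\zeta_{(j)}<x)\le Nx/j$ and $\Pr(\zeta_{(j)}>x)\le j/(Nx)$. Fix $\epsilon\in(0,1)$. Outside an event of probability $O(\epsilon)+o(1)$, every threshold of a large group is thus taken at a tail probability in $[\epsilon t_n,t_n/\epsilon]$. In the notation of S.2.2, both $x^+-x^-$ and $|x^+|$ are then at most $\Lambda(\epsilon t_n)+O_p(1)$. By \eqref{eq:rv} they are $O_p(\Lambda_n)$, and at most $\{1+o_p(1)\}\Lambda_n$ if $\xi=0$.

\emph{The norm of $\bm H$.} Put $t'=t_n/\epsilon$ and $\zeta_i'=\min(\zeta_i,1-\zeta_i)$. On the same event, $|H_i|\le\{\Lambda(\zeta_i')-\Lambda(t')\}_+$ in the large groups. The expected sum of squares of these bounds is at most
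\[
2nt'\Lambda(t')^2\int_0^1\Big\{\frac{\Lambda(xt')}{\Lambda(t')}-1\Big\}^2dx .
\]
By \eqref{eq:potter} and dominated convergence, the integral tends to $\int_0^1(x^{-\xi}-1)^2dx$. This is finite, and it is zero if $\xi=0$. Hence $\|\bm H\|=O_p(\ell\Lambda_n)$, and $\|\bm H\|=o_p(\ell\Lambda_n)$ if $\xi=0$.

\emph{The difference in means.} Given $(\bm Z,\bm W)$, the $H_i$ in a large group are exchangeable. Also $|\omega_i|\le1/r$, and the $\omega_i$ sum to $\pm n\htau_W$ over the group. Condition further on the unordered values of the $H_i$ in the group. The group's sum of $\omega_iH_i$ then has mean at most $n|\htau_W|\,\|\bm H\|/\sqrt{N_w}$ in absolute value, and variance at most $2\|\bm H\|^2/r^2$. So this sum is $O_p(\|\bm H\|)$.

\emph{The range.} Since $\Pr(\min_i\zeta_i'<\epsilon/n)\le2\epsilon$, we have $R=O_p\{\Lambda(1/n)+\ell\}$. By \eqref{eq:potter}, $\Lambda(1/n)\le2(nt_n)^{\xi'}\Lambda_n$. Thus $R/\ell=O_p(\ell^{2\xi'-1}\Lambda_n+1)$. This is $O_p(\Lambda_n)$, and it is $o_p(\Lambda_n)$ if $m_n\to\infty$.

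The same bounds hold for the quantities computed from $-\bm Y$. Therefore $U-L=O_p(\Lambda_n)$, and $U-L\le\{1+o_p(1)\}\Lambda_n$ if $\xi=0$ and $m_n\to\infty$. Finally $\Delta=O_p(\Lambda_n/m_n)$ by \eqref{eq:J}, which proves (i).

\textbf{Proof of (ii).} We use the usual two-point argument for confidence intervals (see Low, 1997), with compliers hidden in the tails of the noncompliers. Fix $\eta\in(0,1/3)$. Choose $A\ge8/\eta$ with $(4+80/\eta^2)/A\le\epsilon/4$. Then choose $\kappa\ge1$ with $\exp\{A^2/(a_*\kappa)\}-1\le(\epsilon/4)^2$. Put $t=\kappa t_n$ and $\Lambda^*=\Lambda(2t)$. Let $p=Am_n/n$ in the two-sided case and $p=p_n$ in the one-sided case. In both, $np\ge A$ for large $n$.

\emph{Two models.} Generate noncompliers as before, and make a unit a complier with probability $p$. For each complier draw $\zeta$ uniformly on $(t,2t)$ and set
\[
(Y_i(1),Y_i(0))=\begin{cases}\big(F_1^{-1}(1-\zeta),\,F_0^{-1}(\zeta)\big)&\text{for a high complier},\\ \big(F_1^{-1}(\zeta),\,F_0^{-1}(1-\zeta)\big)&\text{for a low complier}.\end{cases}
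\]
In the one-sided case, replace $Y_i(1)$ by an independent draw from $F_1$. A complier is high with probability $1-\eta$ in model $P^+$ and with probability $\eta$ in model $P^-$. The complier densities are at most $1/t$, and $np^2/t\le A^2/\kappa$. By Proposition~\ref{pr:chi}, the law of the data in each model is within $\epsilon/4$ of $P^0$ in total variation.

\emph{The estimands are separated.} The mean effects of high and low compliers differ by $E\Lambda(\zeta)\ge\Lambda^*$. So the mean complier effects $\beta^\pm$ in the two models satisfy $\beta^+-\beta^-\ge(1-2\eta)\Lambda^*$, and in each model a complier has $E|d_i|\ge\eta\Lambda^*$.

Since $\Lambda(t)/\Lambda^*\to2^\xi<2$ and $\Lambda^*\to\infty$, for large $n$ we have $|d_i|\le2\Lambda^*$ in the two-sided case and $|d_i|\le2\Lambda^*+|Y_i(1)|$ in the one-sided case. In both, a complier has $Ed_i^2\le5\Lambda^{*2}$ for large $n$. Three applications of Chebyshev's inequality show that, with $P^\pm$-probability at least $1-(4+80/\eta^2)/A\ge1-\epsilon/4$,
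\begin{equation}\label{eq:good}
n_{co}\ge np/2,\qquad|\tau-\beta^\pm|\le\eta\Lambda^*/2,\qquad\sum_i|d_i|\ge n_{co}\eta\Lambda^*/2 .
\end{equation}

\emph{The populations are admissible.} In the two-sided case, \eqref{eq:good} gives $\neff\ge\eta Am_n/8\ge m_n$. In the one-sided case, $\max_i|d_i|=o_p(\Lambda^*\sqrt{n_{co}})$ because $F_1$ has finite variance. There \eqref{eq:good} gives $\neff\ge\sqrt{2n_{co}}\ge m_n$, apart from an event of probability $o(1)$.

Finite variances and $\Lambda(t)\le\Lambda(1/n)=o(\sqrt n)$ give $\max_{i,z}|Y_i(z)|=o_p(\sqrt n)$. The same bound follows for $|\tau|$ and for $\max_{i,z}|e_i(z)|$. Moreover, $(n-1)\mathbb S^2_{e(z)}$ is at least the centered sum of squares of the outcomes of either type of noncomplier. Since $\Lambda$ is unbounded, one of the types present has a nondegenerate outcome law. So $n\sigma_n^2$ exceeds a positive constant with probability tending to one.

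There is thus a deterministic $\delta_n\to0$ such that $\max_{i,z}|e_i(z)|/(n\sigma_n)\le\delta_n$ with probability tending to one in both models. Over all fixed populations that satisfy this inequality and $\neff\ge m_n$, without always-takers in the one-sided case, the coverage of $\mathcal C$ is uniformly at least $1-\alpha-o(1)$. Otherwise we could select a sequence of such populations that contradicts the hypothesis on $\mathcal C$.

\emph{Conclusion.} Under $P^\pm$, the interval $\mathcal C$ therefore meets $[\beta^\pm-\eta\Lambda^*/2,\ \beta^\pm+\eta\Lambda^*/2]$ with probability at least $1-\alpha-\epsilon/4-o(1)$. These two events depend only on the data. Under $P^0$ they occur together with probability at least $1-2\alpha-\epsilon-o(1)$, and then
\[
|\mathcal C|\ge(1-3\eta)\Lambda^*=\{(1-3\eta)(2\kappa)^{-\xi}+o(1)\}\Lambda_n .
\]
This proves (ii) for any $c<(1-3\eta)(2\kappa)^{-\xi}$. If $\xi=0$, every $c<1$ is obtained by taking $\eta$ small.

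\section*{References}
\begin{description}
\item Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.
\item Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.} 91, 444--455.
\item Aronow, P. M., Chang, H. and Lopatto, P. (2024). Randomization-based confidence sets for the local average treatment effect. arXiv:2404.18786.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Stat. Soc. B} 85, 1471--1491.
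\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65, 1365--1387.
\item Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Ann. Statist.} 15, 1351--1362.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.
\item Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{J. R. Stat. Soc. A} 168, 109--126.
\item Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Rev. Econ. Stud.} 64, 555--574.
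\item Kakehi, H. (2026). Regression adjustment for ratios of treatment effects in randomized experiments. arXiv:2610.35666.
\item Kang, H., Peck, L. and Keele, L. (2018). Inference for instrumental variables: a randomization inference approach. arXiv:1606.04146.
\item Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112, 1759--1769.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7, 295--318.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{J. Risk} 2, 21--41.
\item Smucler, E., Robins, J. M. and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.
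\item Wang, R., Wang, Q., Miao, W. and Zhou, X. (2020). Sharp bounds for variance of treatment effect estimators in the finite population in the presence of covariates. arXiv:2011.09829.
\item Zhong, Z., Johansson, P. and Zhang, J. L. (2023). Inference of sample complier average causal effects in completely randomized experiments. arXiv:2311.17476.
\item Zhong, Z., Johansson, P. and Zhang, J. L. (2024). A two-stage inference procedure for sample local average treatment effects in randomized experiments. arXiv:2409.13300.
\end{description}

\end{document}
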